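# Tight complexity bounds for inexact dual methods with smooth, strongly convex costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual solvers for embedded control are often left unaccelerated, because acceleration amplifies the errors made in minimizing the Lagrangian. This paper determines how much speed these errors must cost when the objective is smooth and strongly convex, with condition number $\chi$, and the constraints are linear. We consider deterministic methods, in unrestricted dimension, that call an inexact Lagrangian minimizer and multiply by the constraint matrix and its transpose. Let the minimizer have error $\delta$ in value, and let $\varepsilon$ be a small target accuracy that exceeds the error floor by a sufficiently large constant factor. In normalized units, the optimal number of calls is
$$\Theta\big(\varepsilon^{-1/2}+\delta\,\varepsilon^{-3/2}\min\{\chi,1/\varepsilon\}^{1/2}\big).$$
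The lower bound comes from an explicit non-quadratic problem. We also find the optimal order for two related oracles. When the inner error is bounded in distance, full acceleration is possible down to a constant multiple of the error floor. When the minimizer accepts arbitrary linear terms, the complexity can be polynomially smaller than above.

**Keywords:** Convex optimization, Inexact oracle, Lower complexity bounds, Predictive control

## 1. Introduction

A Model Predictive Control (MPC) law is evaluated by solving a convex program at every sampling instant. On embedded hardware, both the number of iterations and the accuracy of each iteration are limited. Dual gradient methods suit this setting because they reduce the problem to unconstrained minimizations of the Lagrangian. Certifying them requires knowing how the errors in these inner minimizations affect the result.

Patrinos, Guiggiani, and Bemporad (2015) carried out this analysis for the dual gradient projection (DGP) method. They proved that, for a smooth and strongly convex cost, the averaged primal iterate approaches an error floor at the rate $O(1/\nu)$. They chose not to accelerate because of error accumulation, and left the best trade-off between speed and accumulation as future work.

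Their choice rests on the theory of Devolder, Glineur, and Nesterov (2014), in which any method faster than the gradient method must accumulate the errors of a general inexact oracle. The intermediate methods of Devolder, Glineur, and Nesterov (2013a) reach accuracy $\varepsilon$ in $O(\varepsilon^{-1/2}+\delta/\varepsilon^2)$ steps under an oracle error $\delta$. Accordingly, the analyses of dual fast gradient methods ask for an inner error of order $\varepsilon^{3/2}$ in value; see Necoara, Patrascu, and Nedić (2015).

For a strongly convex dual function the accumulation is bounded (Devolder, Glineur, & Nesterov, 2013b). However, this requires a constraint matrix of full row rank, and the bound grows with its condition number. Additive gradient errors are treated by d'Aspremont (2008), Schmidt, Le Roux, and Bach (2011), and Liu and Davanloo Tajbakhsh (2024). Applied to the dual problem, those results give an accuracy that is linear in the distance error of the inner solution, whereas the floor of DGP is quadratic in it.

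### 1.1. Contribution

We determine the optimal trade-off for the problem class of Patrinos et al. (2015, Section 4), with no rank assumption on the constraints. Let $L$ be the smoothness constant of the dual function, let $D$ bound the norm of an optimal multiplier, and put
$$N_0\triangleq\sqrt{LD^2/\varepsilon},\qquad \bar\chi\triangleq\min\{\chi,N_0^2\}.$$
Suppose that $\varepsilon\le LD^2/300$ and that $\varepsilon$ is at least a fixed multiple of the error floor. Then the optimal number of calls for deterministic methods, uniformly in the dimension, is as follows.

| Inner minimizer | Optimal number of calls |
|---|---|
| Lagrangian, error $\delta$ in value | $\Theta\big(N_0+\frac\delta\varepsilon N_0\sqrt{\bar\chi}\big)$ |
| Lagrangian, error $\epsilon_z$ in distance | $\Theta(N_0)$ |
| Arbitrary linear term, error $\delta$ in value | $\Theta\big(N_0+\frac\delta\varepsilon\bar\chi\big)$ |

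The first line is the main result. The $O(N_0^2)$ iterations that DGP needs to approach its floor can be reduced to $O(N_0\sqrt{\bar\chi})$, and no further. The second line shows that under the distance assumption of Patrinos et al. the trade-off disappears. The third line shows that the first lower bound depends on minimizing Lagrangians only.

The lower bound uses the maximum functions of Nemirovski and Yudin (1983), together with paths that delay information, as in Scaman, Bach, Bubeck, Lee, and Massoulié (2017). The new element is a second-order cone that forces a whole path to be traversed before the next piece of the maximum is revealed. The two sources of difficulty then multiply.

The upper bound combines intermediate methods with nested loops of the kind used in accelerated gradient sliding (Lan & Ouyang, 2022). Here the nested loop simulates a step in the metric defined by the constraint matrix, and makes no call to the inexact minimizer.

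### 1.2. Structure of the paper

Section 2 describes the model. Section 3 proves the lower bounds, and Section 4 gives a matching method. Section 5 treats arbitrary linear terms. Section 6 derives the admissible oracle errors, and Section 7 concludes.

The transpose of $A$ is $A'$, and $\|\cdot\|$ denotes the Euclidean or spectral norm. Projection on a set $Y$ is $\Pi_Y$, and $[\cdot]_+$ is the componentwise positive part. The constants in $O$, $\Omega$ and $\Theta$ are absolute, and we do not try to optimize them.

## 2. Motivation

Consider the problem
$$\text{minimize } V(z)\quad\text{subject to } g(z)\triangleq Az-b\le0,\tag{1}$$
with $z\in\mathbb R^n$, $b\in\mathbb R^m$ and Lagrangian $\mathcal L(z,y)=V(z)+y'g(z)$. We assume that $V$ is $\kappa_V$-strongly convex and $L_V$-smooth, that $\|A\|^2/\kappa_V\le L$, and that (1) has an optimal multiplier $y^\star$ with $\|y^\star\|\le D$. The solution is $z^\star$, the optimal cost is $V^\star$, and $\chi\triangleq L_V/\kappa_V$.

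Let $Y\triangleq\{y\ge0:\|y\|\le2D\}$. We measure accuracy by
$$\operatorname{err}(z)\triangleq\max_{y\in Y}\mathcal L(z,y)-V^\star=V(z)-V^\star+2D\|[g(z)]_+\|.$$
With $G(z)\triangleq\mathcal L(z,y^\star)-V^\star$, one has
$$\operatorname{err}(z)\ge G(z)+D\|[g(z)]_+\|,\qquad G(z)\ge\tfrac{\kappa_V}2\|z-z^\star\|^2.\tag{2}$$
Hence $\operatorname{err}(z)\le\varepsilon$ implies suboptimality at most $\varepsilon$ and infeasibility at most $\varepsilon/D$.

**Definition 1.** Let $z_y^\star$ minimize $\mathcal L(\cdot,y)$.

- A *value oracle* maps $y\in\mathbb R^m$ to some $z$ with $\mathcal L(z,y)\le\mathcal L(z_y^\star,y)+\delta$.
- A *distance oracle* maps $y\in\mathbb R^m$ to some $z$ with $\|z-z_y^\star\|\le\epsilon_z$. In this case we set $\delta\triangleq L_V\epsilon_z^2/2$.
- A *free oracle* maps $x\in\mathbb R^n$ to some $z$ that minimizes $V(z)+x'z$ to within $\delta$.

Each of the last two oracles provides a value oracle with the same $\delta$. Patrinos et al. (2015) assume a distance oracle and residuals with error at most $\epsilon_\xi$. Their Proposition 8 passes to the value oracle, and their Lemma 9 gives the bound
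$$O(LD^2/\nu+\delta+D\epsilon_\xi)$$
on the above measure, with a box in place of $Y$. We ask how far this bound can be improved, and whether anything is lost in passing from one oracle to the other.

**Definition 2.** A *method* is a deterministic procedure that knows the dimensions and the constants above, and accesses (1) only through three kinds of *calls*:

1. a call to the oracle;
2. a residual $z\mapsto\tilde g(z)$, where $\|\tilde g(z)-g(z)\|\le\epsilon_\xi$;
3. an exact product $y\mapsto A'y$.

All other computations are exact and free, and the output is an arbitrary vector. For the three oracles, $N_{\rm val}$, $N_{\rm dist}$ and $N_{\rm free}$ denote the least number of calls that guarantees $\operatorname{err}\le\varepsilon$, for all problems in all dimensions and all admissible answers.

The accuracy of the oracle is thus fixed, as it is by a given hardware design. The method has no exact gradient of $V$ with which to refine the answers.

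In all proofs we assume that
$$\kappa_V=L=D=1.$$
This is achieved by dividing $V$ by $LD^2$, $g$ by $LD$, and $z$ by $D\sqrt{L/\kappa_V}$. Then $V$ is $\chi$-smooth, $\|A\|\le1$, and $Y$ has diameter at most $\sqrt8<3$.

## 3. Lower bounds

### 3.1. Chains

Our examples have equality constraints $g(z)=0$ with $\|A\|\le1/2$. Writing them as $\pm g(z)\le0$ gives a problem of the form (1) whose matrix has norm at most one. A multiplier $(y^+,y^-)$ acts only through $y^+-y^-$, and splitting $y^\star$ into its positive and negative parts preserves its norm. It is therefore enough to work with equalities.

We call such a problem a *chain of length $N$* if there are nested subspaces
$$\{0\}=Z_0\subseteq\dots\subseteq Z_N\subseteq\mathbb R^n,\qquad\{0\}=Y_0\subseteq\dots\subseteq Y_N\subseteq\mathbb R^m$$
with the following property. For $s<N$, every call with argument in $Z_s$ or $Y_s$ has an admissible answer in $Z_{s+1}$ or $Y_{s+1}$, with residuals computed exactly.

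The next lemma adapts the classical rotation argument to this model; see Nemirovski and Yudin (1983) and Ouyang and Xu (2021).

**Lemma 3.** *Suppose that the class contains a chain of length $N$, with solution $z^\star$. For every method making at most $N$ calls, there is a problem in the class on which the output is at distance at least $\operatorname{dist}(z^\star,Z_N)$ from the solution.*

**Proof.** For linear isometries $U:\mathbb R^n\to\mathbb R^{n+N+1}$ and $W:\mathbb R^m\to\mathbb R^{m+N}$, consider the cost and constraints
$$V(U'z)+\tfrac12\|z-UU'z\|^2,\qquad Wg(U'z)=0.$$
This problem belongs to the class, with solution $Uz^\star$ and multiplier $Wy^\star$. A call can be answered by applying $U'$ or $W'$ to its argument, taking the answer for the chain, and applying $U$ or $W$. For the free oracle one also adds $-(x-UU'x)$.

We construct $U$ and $W$ during the run. Before call $s+1$, they are fixed on $Z_s$ and $Y_s$. Every later extension maps the new orthogonal directions to vectors orthogonal to all arguments submitted so far. The dimensions leave room for this.

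Consequently, $U'$ or $W'$ maps the argument of call $s+1$ to an already determined vector of $Z_s$ or $Y_s$. Extending the isometries to $Z_{s+1}$ and $Y_{s+1}$ then determines the answer.

After the last call, complete $U$ so that the new directions are also orthogonal to the output $\hat z$. Then $U'\hat z\in Z_N$, and $\|\hat z-Uz^\star\|\ge\|U'\hat z-z^\star\|$. □

### 3.2. A hard primal–dual pair

Fix an even integer $T\ge2$, an integer $P\ge1$ and $\omega\in[2,\chi]$, and let $M\triangleq\sqrt{\delta/2}$. The variables are $z\in\mathbb R^{TP}$ and $\zeta\in\mathbb R^T$. A vector of $\mathbb R^{TP}$ is divided into $T$ blocks $(z_{j,1},\dots,z_{j,P})$, and $z_j^\circ\triangleq(z_{j,2},\dots,z_{j,P})$ is the tail of block $j$. Define
$$\mathcal K\triangleq\Big\{p\in\mathbb R^{TP}:\ \sum_jp_{j,1}=M,\quad\|p_j^\circ\|\le p_{j,1}\ \text{for all }j\Big\},$$
$$V(z,\zeta)\triangleq\min_{p\in\mathcal K}\Big\{\|p\|^2+\frac\omega2\|z-p\|^2\Big\}+\frac12\|\zeta\|^2.\tag{3}$$
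With the convention $z_{j,P+1}=0$, the equality constraints are given by
$$g_{j,1}=\frac14\Big(\frac{z_{j,1}-\zeta_j/\sqrt\omega}{\sqrt P}-z_{j,2}\Big),\qquad g_{j,i}=\frac14(z_{j,i}-z_{j,i+1}),\quad 2\le i\le P.\tag{4}$$

**Lemma 4.** *The cost (3) is $1$-strongly convex and $\omega$-smooth, and $\|A\|\le1/2$ in (4). The solution and the multiplier satisfy*
$$\zeta_j^\star=\frac{\sqrt\omega M}{2T},\qquad\|y^\star\|^2=\frac{2P^2\omega^2\delta}{T}.$$

**Proof.** The conjugate of the first term of (3) is
$$\max_{p\in\mathcal K}\{x'p-\|p\|^2\}+\|x\|^2/(2\omega).$$
It is $1/\omega$-strongly convex and $(1/2+1/\omega)$-smooth. This proves the claims about $V$.

The components $(x,x^\zeta)$ of $A'y$ are
$$x_{j,1}=\frac{y_{j,1}}{4\sqrt P},\qquad x_{j,i}=\frac{y_{j,i}-y_{j,i-1}}4\quad(i\ge2),\qquad x_j^\zeta=-\frac{x_{j,1}}{\sqrt\omega}.\tag{5}$$
Using $(y_{j,i}-y_{j,i-1})^2\le2y_{j,i}^2+2y_{j,i-1}^2$, we obtain $\|A'y\|^2\le\|y\|^2/4$.

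The constraints say that $z_j^\circ=0$ and $\zeta_j=\sqrt\omega z_{j,1}$. For fixed $p$, the best feasible choice is $z_{j,1}=p_{j,1}/2$, with cost
$$(1+\omega/4)\sum_jp_{j,1}^2+(1+\omega/2)\sum_j\|p_j^\circ\|^2.$$
This is least for $p_{j,1}=M/T$ and $p_j^\circ=0$, which gives $\zeta^\star$.

Finally, $\nabla_zV=\omega(z-p)$ at the minimizing $p$. By (5), stationarity holds with $y_{j,i}^\star=2\sqrt P\,\omega M/T$ for all $j,i$. □

**Proposition 5.** *Problem (3)–(4) is a chain of length $TP/2$ for the value oracle. If $P=1$, it is also a chain of this length for the free oracle. In both cases, the squared distance of the solution from $Z_{TP/2}$ is at least $\omega\delta/(16T)$.*

**Proof.** Give $z_{j,i}$ and $y_{j,i}$ the position $(j-1)P+i$, and give $\zeta_j$ the position of $z_{j,1}$. Let $Z_s$ and $Y_s$ consist of the vectors supported on positions up to $s$. By (4) and (5), $g(Z_s)\subseteq Y_s$ and $A'Y_s\subseteq Z_{s+1}$. It remains to choose the answers of the oracle.

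Given a linear term $(x,x^\zeta)$, answer with
$$z=p-x/\omega,\qquad\zeta=-x^\zeta,\qquad p\in\operatorname*{argmin}_{q\in\mathcal K}x'q.\tag{6}$$
The exact minimizer has the same form, except that its $p$ minimizes $\|q\|^2+x'q$. Since $0\le\|q\|^2\le2M^2=\delta$ on $\mathcal K$, the answer (6) is admissible.

Define the score of block $j$ as $h_j\triangleq x_{j,1}-\|x_j^\circ\|$. Then $\min_{\mathcal K}x'q=M\min_jh_j$. This minimum is attained by a vector $p$ supported on any one block of least score, where it equals $M(1,-x_j^\circ/\|x_j^\circ\|)$. The tail is taken to be zero if $x_j^\circ=0$.

Now let $y\in Y_s$, and let $j$ be the block containing position $s+1$. Then $y_{j,P}=0$, so (5) telescopes:
$$|x_{j,1}|=\frac1{\sqrt P}\Big|\sum_{i=2}^Px_{j,i}\Big|\le\|x_j^\circ\|.\tag{7}$$
Thus $h_j\le0$, while all later blocks have score zero. We may therefore select a block of index at most $j$, and (6) then lies in $Z_{s+1}$.

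If $P=1$ and the linear term is any vector of $Z_s$, all blocks from $s+1$ on have score zero, and the same conclusion holds.

Finally, the last $T/2$ components of $\zeta$ vanish on $Z_{TP/2}$. By Lemma 4, they contribute $\omega M^2/(8T)=\omega\delta/(16T)$ to the squared distance. □

Inequality (7) is the reason for the product $TP$. However large the multiplier is, it cannot make the score of a block positive until the last coordinate of that block has been discovered.

### 3.3. Bound on the number of calls

**Theorem 6 (Lower bounds).** *Let $\delta\le\varepsilon\le LD^2/300$. Even if $\epsilon_\xi=0$,*
$$N_{\rm val}=\Omega\Big(N_0+\frac\delta\varepsilon N_0\sqrt{\bar\chi}\Big),\qquad N_{\rm dist}=\Omega(N_0),\qquad N_{\rm free}=\Omega\Big(N_0+\frac\delta\varepsilon\bar\chi\Big).$$
*The same bounds hold if the method is only required to achieve $\frac{\kappa_V}2\|\hat z-z^\star\|^2\le\varepsilon$.*

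**Proof.** By (2), it suffices to treat the weaker requirement.

The term $N_0$ is classical (cf. Ouyang & Xu, 2021), and we check it in the present model. For $N\ge1$, let $n=2N$, $a=1/(4n^{3/2})$, $V(z)=\|z\|^2/2$, and
$$g_1=(z_1-a)/4,\qquad g_i=(z_i-z_{i-1})/4\quad(2\le i\le n).$$
Then $z_i^\star=a$ and $y_i^\star=-4a(n-i+1)$, so $\|y^\star\|\le1$. With exact answers and coordinate subspaces, this is a chain for all three oracles. Lemma 3 gives a half squared distance of at least $a^2N/2=1/(256N^2)$. Hence at least $N_0/16$ calls are needed.

Next, let $\omega=\min\{\chi,1/(256\varepsilon)\}$, so that $\omega\ge\bar\chi/256$. If $\omega\delta<128\varepsilon$, then $\bar\chi\delta/\varepsilon=O(1)$ and all three claims follow from the bound just proved. Otherwise $\omega\ge128$, and we take
$$T=2\Big\lfloor\frac{\omega\delta}{128\varepsilon}\Big\rfloor,\qquad P=\Big\lfloor\frac1{16\sqrt{\omega\varepsilon}}\Big\rfloor.$$
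Then $P\ge1$ and $\omega\delta/(128\varepsilon)\le T\le\omega\delta/(64\varepsilon)$. Lemma 4 gives $\|y^\star\|^2\le256P^2\omega\varepsilon\le1$, so the problem belongs to the class.

By Lemma 3 and Proposition 5, $TP/2$ calls leave a half squared distance of at least $\omega\delta/(32T)\ge2\varepsilon$. Therefore
$$N_{\rm val}>\frac{TP}2\ge2^{-13}\,\frac\delta\varepsilon\sqrt{\frac\omega\varepsilon}.$$
The same argument with $P=1$ gives $N_{\rm free}>T/2\ge\omega\delta/(256\varepsilon)$. □

### 3.4. Error floors

**Proposition 7.** *Let $\epsilon_\xi\le LD$. For each of the three oracles, no number of calls guarantees an error smaller than $\max\{\delta,D\epsilon_\xi/4\}$.*

**Proof.** Take $g\equiv0$ and $V(z)=\frac\chi2(z\pm\sqrt{2\delta/\chi})^2$ on $\mathbb R$. The answer $-x/\chi$ to a linear term $x$ is admissible for both signs. Any output has error at least $\delta$ for one of them.

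Next take $V(z)=z^2/2$ and the equality $z/2=\pm\epsilon_\xi/4$, whose multiplier has magnitude $\epsilon_\xi\le1$. Reporting the residuals of $z/2=0$ is admissible for both signs. Any output violates one of the two equalities by at least $\epsilon_\xi/4$, and (2) applies. □

## 4. A matching dual method

### 4.1. Inexact oracle

Let $F(x)\triangleq-\min_z\{V(z)+x'z\}$. The negative dual function is $\Phi(y)=F(A'y)+b'y$. We write
$$x^\star\triangleq A'y^\star,\qquad|y|\triangleq\|A'y\|,\qquad\phi(y)\triangleq\Phi(y)+V^\star,\qquad\psi(x)\triangleq F(x)+x'z^\star+V^\star.$$
We will repeatedly use the fact that $v^+=\Pi_Y(v+h)$ satisfies
$$2h'(y-v^+)\le\|y-v\|^2-\|y-v^+\|^2-\|v^+-v\|^2,\qquad y\in Y.\tag{8}$$

The first inequality of the next lemma is due to Devolder et al. (2014, Section 3.2).

**Lemma 8.** *If $z$ minimizes $V(z)+w'z$ to within $\delta$, then*
$$0\le F(x)+V(z)+x'z\le\|x-w\|^2+2\delta\quad\text{for all }x.\tag{9}$$
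*If $z$ is the exact minimizer, the upper bound improves to $\frac12\|x-w\|^2$. Moreover, for all $x,z,e$ and all $y\ge0$,*
$$\|x-x^\star\|^2\le2\chi\psi(x),\qquad\psi(A'y)\le\phi(y),\tag{10}$$
$$\mathcal L(z+e,y)\le\mathcal L(z,y)+G(z)+\chi\|e\|^2+\|e\|\,|y-y^\star|.\tag{11}$$

**Proof.** The left side of (9) follows from the definition of $F$. Let $z_w$ be the exact minimizer, so that $\|z-z_w\|\le\sqrt{2\delta}$. For any $\tilde z$, strong convexity gives
$$V(z)+x'z-V(\tilde z)-x'\tilde z\le\delta-\tfrac12\|\tilde z-z_w\|^2+(x-w)'(z-\tilde z).$$
The right side is at most $\delta+\frac12\|x-w\|^2+\sqrt{2\delta}\|x-w\|$. This proves both upper bounds.

Since $\nabla V(z^\star)=-x^\star$, testing the definition of $F$ at $z^\star+e$ gives $\psi(x)\ge(x^\star-x)'e-\frac\chi2\|e\|^2$. Maximizing over $e$ proves the first part of (10). The second follows from $\phi(y)=\psi(A'y)-y'g(z^\star)$.

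Finally, $G$ is nonnegative and $\chi$-smooth, so $\|\nabla G\|^2\le2\chi G$ and $G(z+e)\le2G(z)+\chi\|e\|^2$. Substituting this in
$$\mathcal L(z+e,y)-\mathcal L(z,y)=G(z+e)-G(z)+e'A'(y-y^\star)$$
gives (11). □

### 4.2. A step in the metric of the constraints

By Lemma 8, the dual function has condition number of order $\chi$ in the seminorm $|\cdot|$, whatever the matrix $A$. We simulate a projected step in this seminorm by $P$ iterations of the accelerated scheme of Auslender and Teboulle (2006).

The inputs are $z\in\mathbb R^n$, two points $c,v\in Y$, and $\beta>0$. Set $u_0=v_0=v$. For $i=1,\dots,P$, with $\theta_i=2/(i+1)$, compute
$$\begin{aligned}
w_i&=(1-\theta_i)u_{i-1}+\theta_iv_{i-1},\\
v_i&=\Pi_Y\Big(v_{i-1}+\frac i{2\beta}\,\tilde g\big(z-\beta A'(w_i-c)\big)\Big),\\
u_i&=(1-\theta_i)u_{i-1}+\theta_iv_i.
\end{aligned}\tag{12}$$
The outputs are $u=u_P$, $c^+=\sum_iiw_i/\sum_ii$ and $v^+=v_P$. The routine makes $2P$ calls, none of them to the oracle. Define
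$$d(y;c,v)\triangleq|y-c|^2+\frac4{P(P+1)}\|y-v\|^2.$$

**Lemma 9.** *For every $y\in Y$, the outputs of (12) satisfy*
$$g(z)'(y-u)+\frac\beta2|u-c|^2\le\frac\beta2\big[d(y;c,v)-d(y;c^+,v^+)\big]+3\epsilon_\xi.\tag{13}$$

**Proof.** The quadratic $q(y)=-g(z)'y+\frac\beta2|y-c|^2$ is $\beta$-smooth, with $\nabla q(y)=-g(z-\beta A'(y-c))$. Its tangent at $w_i$ is
$$\lambda_i(y)=q(y)-\tfrac\beta2|y-w_i|^2.$$
Smoothness, convexity and (8) give
$$\begin{aligned}
q(u_i)-(1-\theta_i)q(u_{i-1})&\le\theta_i\Big[\lambda_i(v_i)+\frac\beta i\|v_i-v_{i-1}\|^2\Big]\\
&\le\theta_i\Big[\lambda_i(y)+\frac\beta i\big(\|y-v_{i-1}\|^2-\|y-v_i\|^2\big)+3\epsilon_\xi\Big].
\end{aligned}$$
Multiply by $i(i+1)/2$, sum over $i$, and divide by $P(P+1)/2$. By convexity, the weighted average of the $\lambda_i(y)$ is at most $q(y)-\frac\beta2|y-c^+|^2$. Rearranging gives (13). □

Inequality (13) telescopes for every $P$, because $u$ and $c^+$ are allowed to differ. The quadratic subproblem therefore need not be solved to high accuracy.

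### 4.3. One stage

For $K\in[1,\infty]$, let $t_\nu\triangleq\min\{(\nu+1)/2,K\}$. The cap $K$ limits the momentum, as in an intermediate method. For a stage of $T$ iterations, put
$$S\triangleq\sum_{\nu=1}^Tt_\nu,\qquad\pi_\nu\triangleq t_\nu^2-t_{\nu+1}^2+t_{\nu+1}\quad(\nu<T),\qquad\pi_T\triangleq t_T^2.$$
The weights $\pi_\nu$ are nonnegative and sum to $S$. Since $t_\nu/\nu$ is nonincreasing, $S\ge Tt_T/2$.

Given $\Lambda\ge1$, we choose the least $T$ with $S\ge\Lambda$. Then
$$S\le3\Lambda,\qquad T\le1+2\sqrt\Lambda+2\Lambda/K.\tag{14}$$

Start from $y_0=c_0=v_0\in Y$. For $\nu=1,\dots,T$:

1. Obtain $z_\nu$ from the oracle at $(1-1/t_\nu)y_{\nu-1}+c_{\nu-1}/t_\nu$.
2. Run (12) with inputs $z_\nu,c_{\nu-1},v_{\nu-1}$ and $\beta=2/t_\nu$. Call its outputs $u_\nu,c_\nu,v_\nu$.
3. Set $y_\nu=(1-1/t_\nu)y_{\nu-1}+u_\nu/t_\nu$.

The stage returns $\bar y=\sum_\nu\pi_\nu y_\nu/S$ and $\bar z=\sum_\nu t_\nu z_\nu/S$.

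**Lemma 10.** *For every $y\in Y$,*
$$\Phi(\bar y)+\mathcal L(\bar z,y)\le\frac{6|y_0-y^\star|^2+3|y-y^\star|^2+128P^{-2}}\Lambda+\Delta,\tag{15}$$
*where $\Delta=2K\delta+3\epsilon_\xi$ for a value oracle and $\Delta=(17\Lambda+\chi)\epsilon_z^2+12\epsilon_\xi$ for a distance oracle.*

**Proof.** Write $d_\nu(y)=d(y;c_\nu,v_\nu)$, $\rho_0=|y_0-y^\star|$ and $\rho=|y-y^\star|$. Then
$$d_0(y)\le2\rho_0^2+2\rho^2+32P^{-2},\qquad d_0(y^\star)\le\rho_0^2+32P^{-2}.$$

*Value oracle.* Let $t=t_\nu$. Applying the right side of (9) at $A'y_\nu$ and its left side at $A'y_{\nu-1}$, we get
$$\Phi(y_\nu)\le\Big(1-\frac1t\Big)\Phi(y_{\nu-1})-\frac1t\mathcal L(z_\nu,u_\nu)+\frac1{t^2}|u_\nu-c_{\nu-1}|^2+2\delta.\tag{16}$$
Multiplying by $t^2$ and using (13),
$$t^2\phi(y_\nu)-(t^2-t)\phi(y_{\nu-1})+t\big[\mathcal L(z_\nu,y)-V^\star\big]\le d_{\nu-1}(y)-d_\nu(y)+2t^2\delta+3t\epsilon_\xi.\tag{17}$$
Summation and convexity bound the left side of (15) by $d_0(y)/S+2K\delta+3\epsilon_\xi$, as required.

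*Distance oracle.* Let $z_\nu^\star$ be the exact minimizer at the $\nu$th query. Inequality (16) holds for $z_\nu^\star$ with $\delta=0$ and with half the quadratic term. Also,
$$\big(g(z_\nu^\star)-g(z_\nu)\big)'(y-u_\nu)\le\epsilon_z|y-c_{\nu-1}|+\frac1{2t}|u_\nu-c_{\nu-1}|^2+\frac t2\epsilon_z^2.$$
Hence (17) holds for $z_\nu^\star$, with $2t^2\delta$ replaced by $t\epsilon_z|y-c_{\nu-1}|+t^2\epsilon_z^2/2$.

We bound $r=\max_{0\le\nu\le T}|y^\star-c_\nu|$ as in Schmidt et al. (2011). At $y=y^\star$, every partial sum of the left sides of this inequality is nonnegative. Thus
$$r^2\le d_0(y^\star)+S\epsilon_zr+\tfrac12S^2\epsilon_z^2+3S\epsilon_\xi,$$
which implies $r^2\le2d_0(y^\star)+2S^2\epsilon_z^2+6S\epsilon_\xi$.

For general $y$, sum the same inequality and use $|y-c_{\nu-1}|\le\rho+r$ and $\epsilon_z(\rho+r)\le(\rho^2+r^2)/(2S)+S\epsilon_z^2$. With $\bar z^\star=\sum_\nu t_\nu z_\nu^\star/S$, this gives
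$$\Phi(\bar y)+\mathcal L(\bar z^\star,y)\le\frac{3\rho_0^2+\frac52\rho^2+64P^{-2}}S+\frac52S\epsilon_z^2+6\epsilon_\xi.$$
The case $y=y^\star$ bounds $G(\bar z^\star)$ by the same expression with $\rho=0$. Now apply (11) with $e=\bar z-\bar z^\star$, whose norm is at most $\epsilon_z$. The bounds $\epsilon_z\rho\le\rho^2/(2S)+S\epsilon_z^2/2$ and $\Lambda\le S\le3\Lambda$ yield (15). □

### 4.4. Primal convergence rates

**Theorem 11 (Upper bounds).** *There is an absolute constant $C\ge1$ such that, whenever*
$$C(\delta+D\epsilon_\xi)\le\varepsilon\le LD^2/300,\tag{18}$$
*one has*
$$N_{\rm val}=O\Big(N_0+\frac\delta\varepsilon N_0\sqrt{\bar\chi}\Big),\qquad N_{\rm dist}=O(N_0).$$

**Proof.** Put $\gamma=\varepsilon/150$. Let $J\ge0$ be the least integer with $2^J\gamma\ge1/\chi$, and set $\gamma_j=2^{J-j}\gamma$.

A stage of level $j$ uses $K=\gamma_j/(16\delta)$ for a value oracle, and $K=\infty$ for a distance oracle or when $\delta=0$. All stages below have $\Lambda\le560\chi$. For large enough $C$, (18) therefore ensures $K\ge1$, $\Delta\le\gamma_j/4$ and $\epsilon_\xi\le\gamma/96$.

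*Initialization.* Run a stage of level $0$ from $y_0=0$, with $P=1$ and $\Lambda=560/\gamma_0$. The numerator in (15) is at most $158$, so
$$\phi(\bar y)+\operatorname{err}(\bar z)\le\gamma_0.\tag{19}$$
If $J=0$, return $\bar z$. In this case $\bar\chi=1/\varepsilon$, and (14) gives the stated counts. From now on $J\ge1$, so $\chi\gamma_0<2$ and $\chi\le150\bar\chi$.

*Restarts.* For $j=0,\dots,J-1$, run a stage of level $j$ from the previous $\bar y$, with
$$\Lambda=560\chi,\qquad P=P_j\triangleq\lceil(\chi\gamma_j)^{-1/2}\rceil.$$
If the starting point satisfies $\phi(y_0)\le\gamma_j$, then $|y_0-y^\star|^2\le2\chi\gamma_j$ by (10). Hence (15) gives
$$\phi(\bar y)+\mathcal L(\bar z,y)-V^\star\le\gamma_{j+1}+\frac{|y-y^\star|^2}{100\chi},\qquad y\in Y.\tag{20}$$
Taking $y=y^\star$ continues the induction. After the last stage, $\phi(\bar y)+G(\bar z)\le\gamma$, and so $|\bar y-y^\star|^2\le2\chi\gamma$.

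*Primal correction.* It remains to remove the last term of (20). Run (12) once more, with $z=\bar z$, $c=v=\bar y$, $\beta=1/\chi$ and $P=P_J$. Return
$$\hat z=\bar z-\beta A'(c^+-\bar y).$$
By (13), for all $y\in Y$,
$$g(\bar z)'(y-u)+\frac\beta2\big(|u-\bar y|^2-|y-\bar y|^2+|y-c^+|^2\big)\le17\gamma.\tag{21}$$
Expanding the squares shows that the left side equals $g(\hat z)'(y-u)+\frac\beta2|u-c^+|^2$. Therefore
$$\operatorname{err}(\hat z)\le\mathcal L(\hat z,u)-V^\star+17\gamma.\tag{22}$$

Next take $y=y^\star$ in (21). Since $g(\bar z)'(u-y^\star)\le\mathcal L(\bar z,u)-V^\star$, inequality (20) gives
$$\frac\beta2|u-\bar y|^2+\frac\beta2|y^\star-c^+|^2\le19\gamma+\frac\beta{100}|u-y^\star|^2\le19.04\,\gamma+\frac\beta{50}|u-\bar y|^2.$$
Both squared seminorms on the left are thus at most $40\chi\gamma$. It follows that $|u-y^\star|$ and $|c^+-\bar y|$ are at most $8\sqrt{\chi\gamma}$, and that $\|\hat z-\bar z\|\le8\sqrt{\gamma/\chi}$. By (11) and (20),
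$$\mathcal L(\hat z,u)-V^\star\le2\gamma+\gamma+64\gamma+64\gamma.$$
Together with (22), this proves $\operatorname{err}(\hat z)\le148\gamma\le\varepsilon$.

*Number of calls.* A stage makes $T(2P+1)$ calls. By (14), $T=O(\sqrt\chi+\chi\delta/\gamma)$ for a value oracle, and $T=O(\sqrt\chi)$ for a distance oracle. Since $\chi\gamma_j<2$, summing a geometric series gives $\sum_{j=0}^JP_j=O((\chi\gamma)^{-1/2})$. Multiplying these estimates completes the proof. □

## 5. Arbitrary linear terms

Inequality (7) applies only to linear terms of the form $A'y$. With a free oracle, the relation $x=A'y$ can instead be enforced gradually. We do this by an accelerated splitting in the spirit of Ouyang, Chen, Lan, and Pasiliao (2015), with the predictor–corrector multiplier step of Chen and Teboulle (1994).

**Theorem 12.** *Under (18), $N_{\rm free}=O(N_0+\bar\chi\delta/\varepsilon)$.*

**Proof.** We use the levels $\gamma_j$, the caps $K=\gamma_j/(16\delta)$ and the initialization of Theorem 11. This settles the case $J=0$. Otherwise, (10) and (19) provide $x_0=A'\bar y$ and $p_0=\bar z$ with $\psi(x_0)+\operatorname{err}(p_0)\le\gamma_0$. We show how to reduce such a bound from $\gamma_j$ to $\gamma_j/2$.

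Let $T$ be the least integer with $S\ge64\chi$ and $T\ge48/\sqrt{\gamma_j}$. Put $\tau=\sqrt{\gamma_j}/t_T$, $\sigma=1/(\sqrt{\gamma_j}\,t_T)$, $c_0=x_0$ and $y_0=0$. At iteration $\nu$, with $t=t_\nu$, obtain $z_\nu$ from the free oracle at $(1-1/t)x_{\nu-1}+c_{\nu-1}/t$, and set
$$\begin{aligned}
u_\nu&=\Pi_Y\big(y_{\nu-1}+\sigma t\,\tilde g(p_{\nu-1})\big),\\
c_\nu&=c_{\nu-1}+\tfrac t2(z_\nu-p_\nu),\qquad p_\nu=p_{\nu-1}+\tau t(c_\nu-A'u_\nu),\\
y_\nu&=\Pi_Y\big(y_{\nu-1}+\sigma t\,\tilde g(p_\nu)\big),\qquad x_\nu=(1-1/t)x_{\nu-1}+c_\nu/t.
\end{aligned}$$
The middle line is a nonsingular $2\times2$ linear system in each coordinate.

For any $x\in\mathbb R^n$ and $y\in Y$, we have
$$\begin{aligned}
&t^2\psi(x_\nu)-(t^2-t)\psi(x_{\nu-1})+t\big[V(z_\nu)-V^\star+c_\nu'(z_\nu-z^\star)\big]\le\|c_\nu-c_{\nu-1}\|^2+2t^2\delta,\\
&t(z_\nu-p_\nu)'(x-c_\nu)=\|x-c_{\nu-1}\|^2-\|x-c_\nu\|^2-\|c_\nu-c_{\nu-1}\|^2,\\
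&t(c_\nu-A'u_\nu)'(z^\star-p_\nu)=\tfrac1{2\tau}\big(\|z^\star-p_{\nu-1}\|^2-\|z^\star-p_\nu\|^2-\|p_\nu-p_{\nu-1}\|^2\big),\\
&t\,g(p_\nu)'(y-u_\nu)\le\tfrac1{2\sigma}\big(\|y-y_{\nu-1}\|^2-\|y-y_\nu\|^2\big)+\tfrac{\sigma t^2}2\|p_\nu-p_{\nu-1}\|^2+6t\epsilon_\xi.
\end{aligned}$$
The first relation follows from (9), in the same way as (16). The next two follow from the updates. For the last, apply (8) to $y_\nu$ with test point $y$ and to $u_\nu$ with test point $y_\nu$. Then use Young's inequality on $t(g(p_\nu)-g(p_{\nu-1}))'(y_\nu-u_\nu)$.

Add the four relations. On the left, the terms in $c_\nu$ cancel, and those in $u_\nu$ sum to $-t\,u_\nu'g(z^\star)\ge0$. On the right, the squared increments have a nonpositive sum, because $\sigma\tau t^2\le1$.

Let $\bar x$ be the average of the $x_\nu$ with weights $\pi_\nu$, and let $\bar z,\bar p$ be the averages with weights $t_\nu$. Summing over $\nu$, and using $\|p_0-z^\star\|^2\le2\gamma_j$ and $S\ge Tt_T/2$, we obtain
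$$\psi(\bar x)+V(\bar z)+x'(\bar z-\bar p)+y'g(\bar p)-V^\star\le\frac{\|x-x_0\|^2}S+\frac{6\sqrt{\gamma_j}}T+2K\delta+6\epsilon_\xi.$$
Choose $x=-\nabla V(\bar p)$. Convexity gives $V(\bar z)+x'(\bar z-\bar p)\ge V(\bar p)$. Moreover $x^\star-x=\nabla G(\bar p)$, so $\|\nabla G\|^2\le2\chi G$ and (10) give
$$\|x-x_0\|^2\le4\chi\big(\operatorname{err}(\bar p)+\gamma_j\big).$$
Maximizing over $y\in Y$,
$$\psi(\bar x)+\operatorname{err}(\bar p)\le\tfrac1{16}\big(\operatorname{err}(\bar p)+\gamma_j\big)+\tfrac18\gamma_j+\tfrac14\gamma_j.$$
Hence $\psi(\bar x)+\operatorname{err}(\bar p)\le\gamma_j/2$.

Since $\chi<2/\gamma_j$, this stage makes $O(\gamma_j^{-1/2}+\chi\delta/\gamma_j)$ calls. The initialization obeys the same bound with $j=0$. Summing over $j$ proves the theorem. □

## 6. Maximum admissible oracle errors

Theorems 6, 11 and 12 establish the table in Section 1.1. By Proposition 7, the lower restriction on $\varepsilon$ in (18) is necessary up to the constant. The results can be read as a design rule for the inner solver.

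**Corollary 13.** *In the range (18), accuracy $\varepsilon$ can be guaranteed in $O(N_0)$ calls:*

- *with a value oracle, if and only if $\delta=O(\varepsilon/\sqrt{\bar\chi})$;*
- *with a free oracle, if and only if $\delta=O(\varepsilon N_0/\bar\chi)$;*
- *with a distance oracle, always.*

**Proof.** Compare the terms in Theorems 6, 11 and 12. □

The usual requirement $\delta=O(\varepsilon/N_0)$ is therefore necessary only when $\chi=\Omega(N_0^2)$.

As an example, let $\varepsilon$ be a fixed multiple of $\delta$ that satisfies (18). The orders of the call counts are then as follows.

| | $\chi=O(1)$ | $\chi=N_0$ | $\chi\ge N_0^2$ |
|---|---|---|---|
| Earlier bound for DGP and intermediate methods | $N_0^2$ | $N_0^2$ | $N_0^2$ |
| Optimum, value oracle | $N_0$ | $N_0^{3/2}$ | $N_0^2$ |
| Optimum, free oracle | $N_0$ | $N_0$ | $N_0^2$ |
| Optimum, distance oracle | $N_0$ | $N_0$ | $N_0$ |

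At this accuracy, replacing a distance bound by the value bound that it implies loses a factor of order $\sqrt{\bar\chi}$, whichever method is used afterwards.

**Remark 14.** If $V$ is quadratic and its Hessian is known, a linear change of variables gives $\chi=1$ without changing $\delta$ or $D$ and without increasing $L$. Theorem 11 then gives $O(N_0)$ calls. The product term in Theorem 6 thus concerns general costs, such as (3), and does not apply to such quadratic programs.

## 7. Conclusions and future work

We have determined, up to absolute constants and above a constant multiple of the error floor, the deterministic complexity of three inexact oracle models for smooth, strongly convex programs with linear constraints. The speed lost to inner errors is governed by the condition number of the cost, and does not depend on that of the constraint matrix.

Several questions remain open. The lower bounds use dimensions that grow with the number of calls. They do not cover randomized methods, or accuracy criteria that control infeasibility only in the maximum norm. The upper bounds allow errors in the inner solutions and in the residuals, but treat products with $A'$ and vector updates as exact. A complete fixed-point implementation would require a round-off analysis of these operations, as well as much smaller constants.
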